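\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mG}{\mathcal{G}_{\eta,h}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\T}{\mathbb{T}^2}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vf}{\bm{f}}
\newcommand{\ve}{\bm{e}}
\newcommand{\du}{\,\mathrm{d}}
\newcommand{\gb}{\kappa_{\rm ub}}
\newcommand{\rend}{\hfill$\clubsuit$}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diam}{diam}

\begin{document}

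\title{Contrast-Independent Preconditioning for the\\ Serre-Green-Naghdi Equations with Lipschitz Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time integration of the Serre-Green-Naghdi (SGN) equations requires repeated inversion of a variable coefficient constraint operator. Feng, Shirokoff and Choi gave a constant coefficient preconditioner whose conditioning bound grows like $\rho^3$, where $\rho$ is the ratio of the largest to the smallest water depth. In this work we remove the dependence on $\rho$ for Lipschitz depths in two dimensions. The new preconditioner consists of nine constant coefficient Poisson solves and multiplications by explicit oscillatory weights. On a periodic domain its conditioning bound depends only on the slopes of the depth and bottom, and on the ratio of the largest depth to the shorter period. The bound is less than $9$ when the slopes are at most $1/10$ and this ratio is at most $1/4$. Dry regions of any shape are allowed. With a larger constant, the bound extends to bounded Lipschitz domains and, after adding a diagonal term, to lowest order Raviart-Thomas elements on uniform periodic grids that resolve a positive depth.

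For depths that are only bounded above and away from zero, a second preconditioner uses two Poisson solves and $O(1+\log\rho)$ convolutions, and reduces the growth from $\rho^3$ to $\rho\log^2\rho$. We also prove that no translation invariant preconditioner on the torus has a conditioning number below $\rho^3$.
\end{abstract}

\section{Introduction}\label{Sec:intro}
The Serre-Green-Naghdi (SGN) equations \cite{Serre,GN} describe long water waves whose amplitude need not be small. They add the leading dispersive correction to the shallow water equations, and are widely used to follow waves from the open sea to the coast. Along such a path the slopes of the bottom and the free surface are typically mild. The depth, on the other hand, changes by orders of magnitude and vanishes at the shoreline.

Dispersion comes at a computational cost. Let $\eta$ be the total water depth, $h$ the bathymetry and $\vu$ the depth-averaged velocity. The equations advance $\eta$ and a momentum $\bm U$ in time, and $\vu$ must be recovered from the constraint $\mG\vu=\bm U$, where
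\begin{equation}\label{Def:G}
\mG\vu\equiv\eta\vu-\nabla\big(\tfrac13\eta^3\,\nabla\cdot\vu\big)-\nabla\big(\tfrac12\eta^2\,\nabla h\cdot\vu\big)+\tfrac12\eta^2\,\nabla h\,(\nabla\cdot\vu)+\eta\,\nabla h\,(\nabla h\cdot\vu).
\end{equation}
This operator changes at every time step. It is therefore attractive to invert it iteratively using only constant coefficient solves, which never change and, on a periodic domain, reduce to the fast Fourier transform (FFT). We ask here whether such an iteration can be insensitive to the contrast ratio $\rho\equiv\eta_{\max}/\eta_{\min}$.

\subsection{Prior Work on the SGN Constraint and Related Operators}
Numerical treatments of the constraint include adaptive multigrid \cite{Popinet} and, in one dimension, Fourier discretizations combined with Krylov methods \cite{DK}. Lannes and Marche \cite{LM} instead pass to an asymptotically equivalent model with a time-independent operator. For the analysis of the one-dimensional equations with a shoreline, in degenerate weighted spaces, we refer to Lannes and M\'etivier \cite{LMet}.

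The closest work to ours is that of Feng, Shirokoff and Choi \cite{FSC}. They precondition \eqref{Def:G} with a constant coefficient operator $\mA=\sigma^\star I-\alpha^\star\nabla\nabla\cdot$. For $\eta,\nabla h\in L^\infty$ with $\eta_{\min}>0$, their main result \cite[Theorem 4.1]{FSC} bounds the conditioning number by
\begin{equation}\label{Eq:FSC}
\max\Big\{\frac{\sigma^\star}{\eta_{\min}},\ \frac{4+\sqrt{13}}{4-\sqrt{13}}\,\rho^3\Big\},
\qquad
\sigma^\star\equiv\max_{\vx}\ \eta\Big(1+\tfrac{4+\sqrt{13}}{6}|\nabla h|^2\Big),
\end{equation}
and by $\rho^3$ when the bottom is flat. The factor in front of $\rho^3$ is about $19.3$. They also show that \eqref{Eq:FSC} is optimal, up to a constant, among bounds obtained by comparing the coefficients of $\mG$ pointwise with those of an operator of this form.

For other elliptic problems, the combination of a fast solver with a pointwise scaling goes back to Concus and Golub \cite{CG}. It was recently applied to smooth high-contrast data by Ladeck\'y et al.\ \cite{Lad}. A scaling alone is poorly suited to \eqref{Def:G}, whose zeroth and second order terms carry different powers of $\eta$. Multilevel methods for high-contrast $H(\mathrm{div})$ and reaction-diffusion problems are studied in \cite{Kraus,KXZ}. The auxiliary space method of Hiptmair and Xu \cite{HX} reduces $H(\mathrm{div})$ problems to $H^1$ problems, which inherit any variable coefficients. We borrow the framework of \cite{HX}, namely the fictitious space lemma \cite{Nep} together with a regular decomposition, but use it with different auxiliary spaces.

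\subsection{Contribution of this Work and Organization of Paper}
Let $\Pi$ be the orthogonal projection onto divergence-free fields. Applying $\Pi$ takes one constant coefficient Poisson solve. We study preconditioners of the form $\sum_m w_m\Pi w_m$, in which the scalar weights $w_m$ oscillate on a length scale proportional to the local depth. The results, all in two dimensions and for $\nabla h\in L^\infty$, are as follows.
\begin{enumerate}
\item For every Lipschitz depth $\eta\ge0$ on a torus with shorter period $L$, nine explicit weights give a conditioning number of at most
\begin{equation}\label{Eq:IntroBound}
49\,\max\big\{1+2|\nabla h|_{\max}^2,\ \ 34\,|\nabla\eta|_{\max}^2,\ \ 14\,(\eta_{\max}/L)^2\big\}.
\end{equation}
The factor $49$ improves to $7$ as $|\nabla h|_{\max}\to0$. Neither the bound nor the number of solves depends on $\rho$, which may be infinite. On a bounded Lipschitz domain the factor depends on the domain (Theorem~\ref{Thm:Main}).
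\item Under the same assumptions on $\eta$ and $h$ as in \cite{FSC}, with no continuity of $\eta$, the cubic term in \eqref{Eq:FSC} can be deleted. The price is a factor $C(1+\log\rho)^2$ in the remaining term and $O(1+\log\rho)$ convolutions per iteration (Theorem~\ref{Thm:Rough}).
\item On the torus, every translation invariant preconditioner has conditioning number at least $\rho^3$. The quadratic growth of \eqref{Eq:IntroBound} in the two slopes cannot be avoided by any other choice of Lipschitz weights (Theorem~\ref{Thm:Lower}).
\end{enumerate}
To our knowledge, the first result is the first contrast-independent bound for $\mG$ that uses a fixed number of constant coefficient solves.

Notation and two elementary lemmas are collected in \S\ref{Sec:Background}, and the preconditioners and their bounds are presented in \S\ref{Sec:Precond}. A finite element version and a consequence for linearly implicit time-stepping follow in \S\ref{Sec:Discrete}. The theorems are proved in the Appendices.

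\section{Mathematical Background for the Constraint Equation}\label{Sec:Background}
We first set up the weak form of $\mG$ in a way that admits dry states (\S\ref{Sub:Forms}), and then recall the tool used to bound conditioning numbers (\S\ref{Sub:Cond}).

\subsection{Linear Operators and Bilinear Forms}\label{Sub:Forms}
The domain $\Omega$ is either the torus $\T$ with periods $L_1,L_2$, or a bounded connected Lipschitz domain in $\mathbb R^2$, in which case we put $L_1=L_2=\diam\Omega$. Let $L=\min\{L_1,L_2\}$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and $D(\vx,t)$ for an open disk. Maxima and minima of measurable functions are essential ones. The letter $C$ denotes constants that are absolute on the torus and depend only on $\Omega$ otherwise.

The space $H_{\rm div}$ consists of the fields $\vu\in L^2(\Omega)^2$ with $\nabla\cdot\vu\in L^2(\Omega)$ that are periodic, or satisfy $\bm n\cdot\vu=0$ on $\partial\Omega$. Its divergence-free subspace, with the $L^2$ norm, is denoted by $Z$. The orthogonal projection onto $Z$ is $\Pi=I-\nabla\Delta^{-1}\nabla\cdot$, with periodic or Neumann conditions. We also use $\nabla^\perp=(-\partial_2,\partial_1)$ and $\curl\vz=\partial_1z_2-\partial_2z_1$.

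Throughout, $\nabla h\in L^\infty(\Omega)$, and $\eta\in L^\infty(\Omega)$ is nonnegative and not identically zero. A \emph{reference depth} is a Lipschitz function $\ell$ such that
\begin{equation}\label{Def:Ref}
\eta\le\ell\le R\,\eta\quad\text{a.e., for some constant }R\ge1 .
\end{equation}
The main case is that of a Lipschitz depth, where we take $\ell=\eta$ and $R=1$. If $\eta_{\min}>0$, one may always take $\ell=\eta_{\max}$ and $R=\rho$.

The operator $\mG$ corresponds to the symmetric bilinear form $B[\cdot,\cdot]$ with
\begin{equation}\label{Def:B}
B[\vu]\equiv B[\vu,\vu]=\int_{\{\ell>0\}}\Big[\eta|\vu|^2+\tfrac13\eta^3(\nabla\cdot\vu)^2+\eta^2(\nabla\cdot\vu)(\nabla h\cdot\vu)+\eta(\nabla h\cdot\vu)^2\Big]\du\vx .
\end{equation}
The energy space $X$ consists of the fields $\vu$ on the wet set $\{\ell>0\}$ such that $\vartheta(\ell)\vu\in H_{\rm div}$ for every Lipschitz function $\vartheta$ vanishing near $0$, and $B[\vu]<\infty$. No condition is imposed at the shoreline. When $\eta_{\min}>0$ we have $X=H_{\rm div}$, as in \cite{FSC}.

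\begin{lemma}\label{Lem:Pointwise}
Let $y_1=\eta^{1/2}|\vu|$, $y_2=(\eta^3/3)^{1/2}\,\nabla\cdot\vu$ and $y_3=\eta^{1/2}\,\nabla h\cdot\vu$, and let $b$ be the integrand in \eqref{Def:B}. Then $b\ge y_1^2+\frac14y_3^2$. Moreover, both for $\epsilon=\frac34$ and for $\epsilon=|\nabla h|_{\max}$,
\[
(1-\epsilon)(y_1^2+y_2^2)\le b\le(1+\epsilon)\big((1+2|\nabla h|^2)\,y_1^2+y_2^2\big).
\]
\end{lemma}
\begin{proof}
We have $b=y_1^2+y_2^2+y_3^2+\sqrt3\,y_2y_3$ and $|y_3|\le|\nabla h|\,y_1$. The first claim follows by completing the square in $y_2$. The second follows from $\sqrt3|y_2y_3|\le y_3^2+\epsilon(y_1^2+y_2^2)$, which holds for either value of $\epsilon$ by Young's inequality.
\end{proof}

In particular $B[\vu]$ is equivalent to $\int\ell|\vu|^2+\ell^3(\nabla\cdot\vu)^2$, so $X$ is a Hilbert space with inner product $B$. We regard $\mG$ as the isomorphism $X\to X'$ defined by $B$.

\subsection{Conjugate Gradient and Conditioning Numbers}\label{Sub:Cond}
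By a preconditioner we mean a symmetric positive operator $\mP:X'\to X$ approximating $\mG^{-1}$; in \cite{FSC} it is $\mA^{-1}$. The product $\mP\mG$ is self-adjoint with respect to $B$. Its conditioning number $\kappa(\mP\mG)$ is the ratio of the largest to the smallest point of its spectrum. After $k$ steps, preconditioned conjugate gradient (PCG) has a relative energy error of at most $2\big((\sqrt\kappa-1)/(\sqrt\kappa+1)\big)^k$. We estimate $\kappa$ with the fictitious space lemma \cite{Nep,HX}.

\begin{lemma}\label{Lem:Fict}
Let $H$ be a Hilbert space and $\mS:H\to X$ a linear map with adjoint $\mS':X'\to H$. Suppose that $B[\mS v]\le c_1\|v\|_H^2$ for all $v\in H$, and that every $\vu\in X$ equals $\mS v$ for some $v$ with $c_0\|v\|_H^2\le B[\vu]$. Then the spectrum of $\mS\mS'\mG$ lies in $[c_0,c_1]$.
\end{lemma}
\begin{proof}
We have $B[\mS\mS'\mG\vu,\vu]=\sup_{v\ne0}B[\vu,\mS v]^2/\|v\|_H^2$. This is at most $c_1B[\vu]$ by Cauchy-Schwarz, and at least $c_0B[\vu]$ by the second assumption.
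\end{proof}

For a weight $w$ that maps $Z$ boundedly into $X$, we define $w\Pi w$ as $\mS\mS'$ with $\mS\vv=w\vv$. When $w\vf\in L^2$, this is simply multiplication, projection and multiplication, with $w\vf$ extended by zero to the dry set.

\section{Preconditioners for the Operator $\mG$}\label{Sec:Precond}
This section gives the formulas for the two preconditioners and states their bounds.

\subsection{A Preconditioner with Nine Poisson Solves}
Fix a reference depth $\ell$. Define two constants and a local length scale by
\begin{equation}\label{Def:Coeff}
\begin{gathered}
\sigma\equiv\max\big\{1+2|\nabla h|_{\max}^2,\ \ 34\,\Lip(\ell)^2,\ \ 14\,(\ell_{\max}/L)^2\big\},\\
\epsilon\equiv\min\big\{|\nabla h|_{\max},\tfrac34\big\},\qquad\qquad r(\vx)\equiv\ell(\vx)/\sqrt{3\sigma}.
\end{gathered}
\end{equation}
The last two entries in $\sigma$ ensure that
\begin{equation}\label{Eq:rCond}
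\Lip(r)\le\tfrac1{10},\qquad\qquad 0\le r\le L/(2\pi).
\end{equation}
Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. For each direction $i=1,2$ and level $j=0,1,2,\ldots$, set on the wet set
\[
k_{ij}\equiv 2^j\,\frac{2\pi}{L_i},\qquad t_{ij}(\vx)\equiv\log_2\big(k_{ij}\,r(\vx)\big),\qquad\chi_{ij}\equiv\chi(t_{ij}).
\]
Thus $\chi_{ij}$ selects the region where $k_{ij}$ is within a factor of two of $1/r$. Let $\Phi_1,\dots,\Phi_9$ be the constant function $1$ followed by the eight functions
\begin{equation}\label{Def:Phi}
c_{ip}\equiv\sum_{j\equiv p\ (\mathrm{mod}\ 2)}\chi_{ij}\cos(k_{ij}x_i),\qquad
s_{ip}\equiv\sum_{j\equiv p\ (\mathrm{mod}\ 2)}\chi_{ij}\sin(k_{ij}x_i),
\end{equation}
where $i=1,2$ and $p=0,1$. At any point each sum has at most one nonzero term. The preconditioner is
\begin{equation}\label{Def:P}
\mP\equiv\frac{6}{19(1+\epsilon)}\sum_{m=1}^9w_m\,\Pi\,w_m,\qquad\qquad w_m\equiv\frac{\Phi_m}{\sqrt{\sigma\ell}} .
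\end{equation}
The projection $\Pi$ always acts on the whole of $\Omega$, whatever the shape of the wet set. The following is our main result.

\begin{theorem}\label{Thm:Main}
Let $\Omega=\T$ and $\nabla h\in L^\infty(\Omega)$, and let $\eta\ge0$ have a reference depth $\ell$ as in \eqref{Def:Ref}. Then the spectrum of $\mP\mG$ lies in $[\gb^{-1},1]$, and hence $\kappa(\mP\mG)\le\gb$, where
\begin{equation}\label{Eq:MainBound}
\gb\equiv7\,\frac{1+\epsilon}{1-\epsilon}\,\max\{\sigma R,\ R^3\}.
\end{equation}
In particular, if $\eta$ is Lipschitz and $\ell=\eta$, then $\gb=7\sigma(1+\epsilon)/(1-\epsilon)\le49\,\sigma$, regardless of $\eta_{\min}\ge0$. On a bounded Lipschitz domain the same statements hold with $\gb$ multiplied by a constant depending only on $\Omega$.
\end{theorem}
The proof is given in Appendix~\ref{App:Main}.

The mechanism is as follows. If $\vv$ is divergence free, then $\nabla\cdot(w\vv)=\nabla w\cdot\vv$. The term $\eta|\vu|^2$ in the energy of $\vu=w\vv$ therefore sees only the amplitude of $w$, while the term $\eta^3(\nabla\cdot\vu)^2$ sees only its gradient. An oscillating weight can have amplitude $\eta^{-1/2}$ and gradient $\eta^{-3/2}$ at once, and so balances both terms. The use of sine and cosine pairs to prescribe a gradient independently of an amplitude is familiar from Nash's isometric embeddings \cite{Nash}. Since levels of equal parity occupy disjoint regions, they can share one Poisson solve.

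\begin{remark}[Mild slopes]\label{Rmk:Mild}
On the torus, suppose that $|\nabla\eta|,|\nabla h|\le1/10$ and $\eta_{\max}\le L/4$. Then $\sigma\le1.02$ and $\gb<8.8$. A relative error of $10^{-8}$ is guaranteed after $28$ PCG iterations, or about $250$ Poisson solves, at any contrast. For $\rho=100$, the bound \eqref{Eq:FSC} guarantees the same error after about $4\times10^4$ solves with $\mA$. This compares upper bounds only, and for $\rho$ close to $1$ the single solve with $\mA$ remains the cheaper option. \rend
\end{remark}

\begin{remark}[Local contrast]
The theorem also applies to discontinuous depths. The function $\ell(\vx)=\max_{\vy}\big(\eta(\vy)-\frac16|\vx-\vy|\big)$ has $34\Lip(\ell)^2<1$. It satisfies \eqref{Def:Ref} provided $\eta(\vy)\le R\,\eta(\vx)$ whenever $|\vx-\vy|<6\eta(\vy)$. The global contrast $\rho$ is then replaced by the contrast over a distance of six water depths. \rend
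\end{remark}

\subsection{A Preconditioner for Rough Depths}\label{Sub:Rough}
When $\eta$ has large jumps, $R$ may be comparable to $\rho$. The cubic growth can then be reduced by a different construction. Assume $\eta_{\min}>0$, and with $\sigma^\star$ from \eqref{Eq:FSC} set
\[
V\equiv3\sigma^\star/\eta^3,\qquad\mathrm d\mu\equiv V\du\vx,\qquad\|\phi\|_\mu^2\equiv\int_\Omega\phi^2\du\mu,\qquad\Lambda\equiv1+\ln\rho .
\]
Extend $V$ to $\mathbb R^2$ periodically if $\Omega=\T$, and by zero otherwise. We define an averaging operator $\mI$ on scalar functions. If $\mu(\mathbb R^2)\le1$, let $\mI\phi$ be the $\mu$-average of $\phi$ over $\Omega$. Otherwise let
\[
a(\vx)\equiv\sup\{t:\ \mu(D(\vx,t))\le1\},
\]
which is the critical radius of the Fefferman-Phong theory for $-\Delta+V$ \cite{Fef,Shen}. Fix a smooth probability density $\omega$ supported in $D(0,1)$, let $\omega_j=4^{-j}\omega(2^{-j}\cdot)$, and let $\bm 1_j$ be the indicator function of $D(0,3\cdot2^j)$. Then put
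\begin{equation}\label{Def:I}
\mI\phi\equiv\sum_{j\in\mathbb Z}\theta_j\;\bigg(\omega_j*\frac{\bm 1_j*(V\phi)}{\max\{1,\ \bm 1_j*V\}}\bigg),\qquad
\theta_j\equiv\max\{0,\ 1-|\log_2a-j|\}.
\end{equation}
Each $\vf\in X'$ has a Helmholtz decomposition $\vf=\vf_0+\nabla\phi$, with $\vf_0\in Z$ and with $\phi\in L^2$ unique up to a constant. Define the symmetric operator $\mQ:X'\to X$ by
\begin{equation}\label{Def:Q}
\langle\vf,\mQ\vf\rangle\equiv\|\vf_0\|^2+\|\nabla\mI\phi\|^2+\|\phi-\mI\phi\|_\mu^2 .
\end{equation}
Applying $\mQ$ takes one Poisson solve for $\phi$, one application each of $\mI$ and its adjoint, and a second Poisson solve for the adjoint of $\vf\mapsto\phi$. The remaining operations are derivatives and pointwise products.

\begin{theorem}\label{Thm:Rough}
Let $\Omega$ be the torus or a bounded Lipschitz domain, and let $\eta,\nabla h\in L^\infty(\Omega)$ with $\eta_{\min}>0$. Then the sum in \eqref{Def:I} has at most $C\Lambda$ nonzero terms on $\Omega$, and
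\[
\kappa(\mQ\mG)\le C\,\Lambda^2\,\frac{\sigma^\star}{\eta_{\min}}\le 2C\,(1+|\nabla h|_{\max}^2)\,\rho\,(1+\ln\rho)^2 .
\]
\end{theorem}
The proof is given in Appendix~\ref{App:Rough}.

\subsection{Quasi-optimality}
The next theorem, proved in Appendix~\ref{App:Lower}, shows that spatially varying weights are necessary in both constructions. It also shows that the powers of the slopes in \eqref{Eq:IntroBound} are the right ones for preconditioners of the form \eqref{Def:P}. The statements concern the actual conditioning number.

\begin{theorem}\label{Thm:Lower}
Let $\Omega=\T$, $\eta,\nabla h\in L^\infty(\Omega)$ and $\eta_{\min}>0$.
\begin{enumerate}
\item[(a)] If a preconditioner $\widetilde\mP$ commutes with translations, then $\kappa(\widetilde\mP\mG)\ge\rho^3$.
\item[(b)] Let $\eta$ be Lipschitz, and let $\widetilde\mP=\sum_m\tilde w_m\Pi\tilde w_m$ with finitely many real Lipschitz weights. Then $\kappa(\widetilde\mP\mG)\ge1+\frac14|\nabla h|_{\max}^2$. If, along some line segment, $\eta$ increases with constant slope $s$ from $\eta_0$ to $\eta_1\ge s^2\eta_0$, then also $\kappa(\widetilde\mP\mG)\ge s^2/64$.
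\end{enumerate}
\end{theorem}

\section{Spatial Discretization and Time-stepping}\label{Sec:Discrete}
The bound \eqref{Eq:FSC} passes to every Galerkin subspace. This is not automatic for $\mP$, because multiplication by $w_m$ does not preserve a finite element space. As in \cite{HX}, the remedy is to add a diagonal term.

Cover $\T$ by a uniform grid of squares of side $\Delta x$. Let $X_\Delta$ be the lowest order Raviart-Thomas space, with the basis $\{\bm\varphi_e\}$ dual to the normal components on the edges $e$. Introduce the reference energy
\begin{equation}\label{Def:E}
E[\vu]\equiv\int\Big[\sigma\ell\,|\vu|^2+\tfrac13\ell^3(\nabla\cdot\vu)^2\Big]\du\vx=\int\sigma\ell\,\Big[|\vu|^2+r^2(\nabla\cdot\vu)^2\Big]\du\vx .
\end{equation}
Let $\mathbf G$ be the matrix with entries $B[\bm\varphi_e,\bm\varphi_{e'}]$. Let $\mathbf D$ and $\mathbf W_m$ be the diagonal matrices whose entries are $E[\bm\varphi_e]$ and the mean of $w_m$ over $e$, respectively. Finally, let the columns of $\mathbf Z$ be the coefficient vectors of an $L^2$-orthonormal basis of $Z\cap X_\Delta$, and put
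\[
\mathbf P\equiv\mathbf D^{-1}+\sum_{m=1}^9\mathbf W_m\,\mathbf Z\mathbf Z^T\,\mathbf W_m .
\]
The matrix $\mathbf Z\mathbf Z^T$ is independent of $\eta$ and $h$ and commutes with grid translations. It is therefore a $2\times2$ discrete Fourier multiplier, and $\mathbf P$ is applied in $O(N\log N)$ operations on a grid of $N$ cells.

\begin{theorem}\label{Thm:Discrete}
In the periodic setting of Theorem~\ref{Thm:Main}, suppose that $0<\max_T\ell\le2\min_T\ell$ on every cell $T$. Then $\kappa(\mathbf P\mathbf G)\le C\gb$ with an absolute constant $C$.
\end{theorem}
The proof is given in Appendix~\ref{App:Discrete}. The grid has to resolve the reference depth, but it need not resolve the oscillations of the weights.

\begin{remark}[Linearly implicit time-stepping]
The second order linearly implicit scheme in \cite[\S5]{FSC} uses $\mA$ only through its inverse, so $\mP$ can be substituted for $\mA^{-1}$. With frozen coefficients, a spectral value $\lambda$ of $\mP\mG$ gives the zero-stability equation $z^2=(1-\lambda)(2z-1)$. For $0<\lambda\le1$ both roots have modulus $\sqrt{1-\lambda}$. Hence $|z|\le(1-\gb^{-1})^{1/2}$, which is below $0.95$ in the setting of Remark~\ref{Rmk:Mild}. \rend
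\end{remark}

\section{Discussion and Conclusions}
The cubic loss of conditioning in \eqref{Eq:FSC} is unavoidable for translation invariant preconditioners, but it is not inherent in the use of constant coefficient solves. For Lipschitz depths, nine Poisson solves and explicit weights give a bound that stays uniform up to the shoreline. For bounded measurable depths with a positive minimum, logarithmically many convolutions give a bound that is nearly linear in the contrast.

Several questions are left open. The results are analytical and have not been tested in computations. The discrete theory covers $\mP$ with Raviart-Thomas elements; it does not cover $\mQ$, grids with dry cells, or the Fourier collocation method of \cite{FSC}. We do not claim that nine is the smallest possible number of solves, or that the growth in Theorem~\ref{Thm:Rough} is optimal.

\appendix
\section{Proof of Theorem~\ref{Thm:Main}}\label{App:Main}
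For a field $\vv$ on the wet set, write $\|\vv\|_r^2\equiv\|\vv\|^2+\|r\,\nabla\cdot\vv\|^2$. The core of the proof is the following representation by modulated divergence-free fields.

\begin{proposition}\label{Prop:Dec}
Let $r$ satisfy \eqref{Eq:rCond}.
\begin{enumerate}
\item[(a)] For all $\vv_1,\dots,\vv_9\in Z$, we have $\|\sum_m\Phi_m\vv_m\|_r^2\le3\sum_m\|\vv_m\|^2$.
\item[(b)] Let $\vv=(\sigma\ell)^{1/2}\vu$ with $\vu\in X$. There are $\vv_m\in Z$ such that $\vv=\sum_m\Phi_m\vv_m$ on the wet set and $\sum_m\|\vv_m\|^2\le C_0\|\vv\|_r^2$. Here $C_0=2.1$ on the torus, and $C_0=C$ on a bounded Lipschitz domain.
\end{enumerate}
\end{proposition}

\begin{proof}
We use throughout that the gradient of a Sobolev function vanishes a.e.\ on each of its level sets.

\medskip\noindent\emph{Step 1: The partition of unity.}
Let $\nu=\pi^2/(2\ln2)^2<5.14$. We claim that for $i=1,2$, a.e.\ on the wet set,
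\begin{equation}\label{Eq:Partition}
\sum_j\chi_{ij}^2=1,\quad
\sum_j(k_{ij}r)^{\pm2}\chi_{ij}^2\le\frac43,\quad
\sum_jr^2|\nabla\chi_{ij}|^2\le\frac{\nu}{100},\quad
\sum_jr^2\Big|\nabla\frac{\chi_{ij}}{k_{ij}r}\Big|^2\le\frac14 .
\end{equation}
By \eqref{Eq:rCond} we have $t_{i0}\le0$, and $t_{ij}=t_{i0}+j$. So only two levels contribute at a given point, those with $t_{ij}=-\tau$ and $t_{ij}=1-\tau$ for some $\tau\in[0,1)$. The values of $\chi$ there are $\cos(\pi\tau/2)$ and $\sin(\pi\tau/2)$, which gives the first identity.

The second sum, with the plus sign, equals $F(\tau)\equiv4^{-\tau}(1+3\sin^2(\pi\tau/2))$, and with the minus sign it equals $F(1-\tau)$. We have $\sin^2(\pi\tau/2)\le\tau$ on $[0,\frac12]$ and $\sin^2(\pi\tau/2)\le\frac12+\frac\pi2(\tau-\frac12)$ on $[\frac12,1]$. For $\beta>0$ the maximum of $4^{-y}(\alpha+\beta y)$ over $y\in\mathbb R$ is $\beta\,4^{\alpha/\beta}/(e\ln4)$. This gives $F<1.27$ on the first interval and $F<1.31$ on the second.

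For the last two sums, note that $r\nabla t_{ij}=\nabla r/\ln2$, and that $\sum_j\chi'(t_{ij})^2=\pi^2/4$ and $\sum_j\chi(t_{ij})\chi'(t_{ij})=0$ when $\tau\neq0$. The third sum thus equals $\nu|\nabla r|^2$. The fourth equals
\[
|\nabla r|^2\sum_j4^{-t_{ij}}\Big(\frac{\chi'(t_{ij})}{\ln2}-\chi(t_{ij})\Big)^2\le\frac{4(\nu+1)}{100}\le\frac14 .
\]

\medskip\noindent\emph{Step 2: Proof of (a).}
For fixed $i$, the sets $\{\chi_{ij}\ne0\}$ with $j$ of one parity are disjoint. Hence $\sum_m\Phi_m^2=3$, so that $\sum_m\Phi_m\nabla\Phi_m=0$, and
\begin{equation}\label{Eq:GradPhi}
r^2\sum_m|\nabla\Phi_m|^2=r^2\sum_{i,j}\big(k_{ij}^2\chi_{ij}^2+|\nabla\chi_{ij}|^2\big)\le2\Big(\frac43+\frac\nu{100}\Big)\le3 .
\end{equation}
Let $\vv=\sum_m\Phi_m\vv_m$. Then $\nabla\cdot\vv=\sum_m\nabla\Phi_m\cdot(\vv_m-\frac13\Phi_m\vv)$, and Cauchy-Schwarz gives
\[
r^2(\nabla\cdot\vv)^2\le3\sum_m\big|\vv_m-\tfrac13\Phi_m\vv\big|^2=3\sum_m|\vv_m|^2-|\vv|^2 .
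\]
Integration proves (a). In Steps 3--5 we prove (b) assuming $r_{\min}>0$, so that $\vv\in H_{\rm div}$ and all sums over $j$ are finite.

\medskip\noindent\emph{Step 3: Representation of an $H^1$ field.}
Let $\vz$ belong to $H^1(\T)^2$, or to $H^1_0(\Omega)^2$ on a bounded domain. Define
\[
q_{1j}=\frac{\chi_{1j}\,z_2}{k_{1j}},\quad q_{2j}=-\frac{\chi_{2j}\,z_1}{k_{2j}},\quad
\psi^c_{ip}=\sum_{j\equiv p}q_{ij}\sin(k_{ij}x_i),\quad
\psi^s_{ip}=-\sum_{j\equiv p}q_{ij}\cos(k_{ij}x_i).
\]
These functions lie in $H^1(\T)$, respectively $H^1_0(\Omega)$, so the eight fields $\nabla^\perp\psi^c_{ip}$ and $\nabla^\perp\psi^s_{ip}$ lie in $Z$. On the set $\{\chi_{ij}\ne0\}$, with $j\equiv p$, direct differentiation gives
\[
c_{ip}\nabla\psi^c_{ip}+s_{ip}\nabla\psi^s_{ip}=\chi_{ij}k_{ij}q_{ij}\,\ve_i,\qquad
|\nabla\psi^c_{ip}|^2+|\nabla\psi^s_{ip}|^2=k_{ij}^2q_{ij}^2+|\nabla q_{ij}|^2 ,
\]
where $\ve_1,\ve_2$ are the coordinate vectors. Passing from $\nabla$ to $\nabla^\perp$ sends $\ve_1$ to $\ve_2$ and $\ve_2$ to $-\ve_1$. Summing over $i$ and $p$, we obtain
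\begin{equation}\label{Eq:Rep}
\sum_{i,p}\big(c_{ip}\nabla^\perp\psi^c_{ip}+s_{ip}\nabla^\perp\psi^s_{ip}\big)=\sum_j\chi_{1j}^2\,z_2\ve_2+\sum_j\chi_{2j}^2\,z_1\ve_1=\vz .
\end{equation}
Moreover $\sum_{i,j}k_{ij}^2q_{ij}^2=|\vz|^2$. Up to sign, $q_{ij}$ is the product of $\chi_{ij}/(k_{ij}r)$ and a component of $r\vz$. The product rule and \eqref{Eq:Partition} therefore yield
\[
\Big(\sum_{i,j}\|\nabla q_{ij}\|^2\Big)^{1/2}\le\tfrac2{\sqrt3}\|\nabla(r\vz)\|+\tfrac12\|\vz\| .
\]
Now suppose that $\nabla\cdot\vz=\nabla\cdot\vv$. Take $\vv_1=\vv-\vz\in Z$, and let $\vv_2,\dots,\vv_9$ be the eight fields above. By \eqref{Eq:Rep} we have $\vv=\sum_m\Phi_m\vv_m$, and
\begin{equation}\label{Eq:Cost}
\sum_m\|\vv_m\|^2\le\|\vv-\vz\|^2+\|\vz\|^2+\Big(\tfrac2{\sqrt3}\|\nabla(r\vz)\|+\tfrac12\|\vz\|\Big)^2 .
\end{equation}
It remains to choose $\vz$.

\medskip\noindent\emph{Step 4: The choice of $\vz$ on the torus.}
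Let $\psi\in H^1(\T)$ minimize $\|\vv-\nabla^\perp\psi\|^2+\|\psi/r\|^2$, and set $\vz=\vv-\nabla^\perp\psi$. Then $\nabla\cdot\vz=\nabla\cdot\vv$. The Euler-Lagrange equation reads $\curl\vz=-\psi/r^2$, so $\vz\in H^1(\T)^2$. Testing it with $\psi$ gives $(\vz,\vv-\vz)=\|r\curl\vz\|^2$, and hence
\begin{equation}\label{Eq:Pyth}
\|\vv\|^2=\|\vv-\vz\|^2+\|\vz\|^2+2\|r\curl\vz\|^2 .
\end{equation}
Let $Y^2=\|r\nabla\cdot\vv\|^2+\|r\curl\vz\|^2$. Apply the identity $\|\nabla\vy\|^2=\|\nabla\cdot\vy\|^2+\|\curl\vy\|^2$ to $\vy=r\vz$. Since $(\nabla r\cdot\vz)^2+(\nabla^\perp r\cdot\vz)^2=|\nabla r|^2|\vz|^2$, we get $\|\nabla(r\vz)\|\le Y+\frac1{10}\|\vz\|$. The last term in \eqref{Eq:Cost} is therefore at most
\[
\Big(\tfrac2{\sqrt3}Y+0.62\|\vz\|\Big)^2\le\Big(\frac{4/3}{2.1}+\frac{0.62^2}{1.1}\Big)\big(2.1\,Y^2+1.1\|\vz\|^2\big)\le2.1\,Y^2+1.1\|\vz\|^2 .
\]
Together with \eqref{Eq:Pyth}, this gives $\sum_m\|\vv_m\|^2\le2.1\big(\|\vv-\vz\|^2+\|\vz\|^2+Y^2\big)\le2.1\|\vv\|_r^2$.

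\medskip\noindent\emph{Step 5: The choice of $\vz$ on a Lipschitz domain.}
We use Bogovski\u{\i}'s theorem \cite[Lemma III.3.1]{Galdi}: if a bounded domain $U$ is star-shaped with respect to every point of a disk of radius $t$, and $d\in L^2(U)$ has mean zero, then $d=\nabla\cdot\vz$ for some $\vz\in H^1_0(U)^2$ with $\|\nabla\vz\|\le c\|d\|$. The constant $c$ depends only on an upper bound for $(\diam U)/t$.

Since $\Omega$ is bounded and Lipschitz, there is $K=K(\Omega)\ge1$ with the following property. For each $\vx\in\overline\Omega$ and $0<t\le\diam\Omega$ there is a domain $U$, star-shaped with respect to a disk of radius $t/K$, such that
\[
\Omega\cap D(\vx,t/K)\subset U\subset\Omega\cap D(\vx,t).
\]
One takes a disk away from the boundary, and the part of a coordinate rectangle below the boundary graph otherwise.

Choose a maximal disjoint family of disks $D(\vx_n,r_n/(10K))$ with $\vx_n\in\overline\Omega$ and $r_n=r(\vx_n)$. Since $\Lip(r)\le\frac1{10}$, the disks $D(\vx_n,r_n/(4K))$ cover $\overline\Omega$, and $|r-r_n|\le r_n/10$ on $\Omega\cap D(\vx_n,r_n)$. By comparing areas, each point of $\Omega$ lies in at most $C$ of the disks $D(\vx_n,r_n)$. Hence there is a Lipschitz partition of unity $\{\varphi_n\}$ on $\Omega$, with $\varphi_n=0$ outside $D(\vx_n,r_n/(2K))$ and $|\nabla\varphi_n|\le C/r_n$.

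Let $U_n$ be the domain associated with $\vx=\vx_n$ and $t=r_n$. The function $\nabla\cdot(\varphi_n\vv)$ vanishes outside $U_n$, and has mean zero because $\varphi_n\vv\in H_{\rm div}$. The theorem above and Poincar\'e's inequality give $\vz_n\in H^1_0(U_n)^2$ with this divergence and
\[
\|\vz_n\|+r_n\|\nabla\vz_n\|\le C\big(\|\vv\|_{L^2(U_n)}+\|r\nabla\cdot\vv\|_{L^2(U_n)}\big).
\]
The sum $\vz=\sum_n\vz_n\in H^1_0(\Omega)^2$ satisfies $\nabla\cdot\vz=\nabla\cdot\vv$ and $\|\vz\|+\|\nabla(r\vz)\|\le C\|\vv\|_r$. Now (b) follows from \eqref{Eq:Cost}.

\medskip\noindent\emph{Step 6: Dry states.}
For small $\delta>0$, the function $r_\delta=\max\{r,\delta\}$ satisfies \eqref{Eq:rCond}. Let $\vartheta(t)=\min\{1,\max\{0,t-1\}\}$ and $\vv^\delta=\vartheta(r/\delta)\vv\in H_{\rm div}$. The function $r|\nabla\vartheta(r/\delta)|$ is at most $\frac15$, and it vanishes where $r>2\delta$. By dominated convergence, $\|\vv^\delta\|_{r_\delta}=\|\vv^\delta\|_r\to\|\vv\|_r$.

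Apply Steps 3--5 to $r_\delta$ and $\vv^\delta$. The functions $\Phi_m$ built from $r_\delta$ and from $r$ agree where $r>\delta$. We thus obtain $\vv_m^\delta\in Z$ with $\vv=\sum_m\Phi_m\vv^\delta_m$ on $\{r>2\delta\}$ and $\sum_m\|\vv_m^\delta\|^2\le C_0\|\vv^\delta\|_r^2$. Weak limits in $Z$ along a subsequence $\delta\to0$ have the properties required in (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
Lemma~\ref{Lem:Pointwise} and \eqref{Def:Ref} compare $B$ with the reference energy \eqref{Def:E}:
\begin{equation}\label{Eq:BE}
\frac{1-\epsilon}{\max\{\sigma R,R^3\}}\,E[\vu]\le B[\vu]\le(1+\epsilon)\,E[\vu].
\end{equation}
With $\vv=(\sigma\ell)^{1/2}\vu$ we have $E[\vu]=\|\vv\|^2+\|r\nabla\cdot\vv-\frac12\nabla r\cdot\vv\|^2$. The inequality $x^2+(y+\alpha x)^2\le(1+\alpha+\alpha^2)(x^2+y^2)$, with $\alpha=\frac1{20}$, shows that each of $E[\vu]$ and $\|\vv\|_r^2$ is at most $1.0525$ times the other.

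Define $\mS(\vv_1,\dots,\vv_9)=\sum_mw_m\vv_m$ on $Z^9$. Note that $3\cdot1.0525\le\frac{19}6$ and $2.1\cdot1.0525\le\frac{42}{19}$. By Proposition~\ref{Prop:Dec}(a), $E[\sum_mw_m\vv_m]\le\frac{19}6\sum_m\|\vv_m\|^2$. Since $\vartheta(\ell)w_m$ is Lipschitz whenever $\vartheta$ is Lipschitz and vanishes near $0$, the map $\mS$ takes values in $X$. By Proposition~\ref{Prop:Dec}(b), every $\vu\in X$ can be written as
\begin{equation}\label{Eq:Stable}
\vu=\sum_mw_m\vv_m,\qquad\vv_m\in Z,\qquad\sum_m\|\vv_m\|^2\le\tfrac{42}{19}\,E[\vu],
\end{equation}
with $C$ in place of $\frac{42}{19}$ on a bounded domain. On the torus, Lemma~\ref{Lem:Fict} therefore applies with
\[
c_1=\tfrac{19}6(1+\epsilon),\qquad\qquad c_0=\tfrac{19}{42}\,(1-\epsilon)/\max\{\sigma R,R^3\}.
\]
Since $\mP=c_1^{-1}\mS\mS'$ and $c_1/c_0=\gb$, the theorem follows. On a bounded domain only $c_0$ changes.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Rough}}\label{App:Rough}
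We first show that $\mI$ is stable in two different norms.

\begin{proposition}\label{Prop:I}
The sum \eqref{Def:I} has at most $C\Lambda$ nonzero terms on $\Omega$, and $\mI1=1$. The seminorm defined by $\mathcal N(\phi)^2\equiv\|\nabla\mI\phi\|^2+\|\phi-\mI\phi\|_\mu^2$ satisfies
\[
\mathcal N(\phi)^2\le C\Lambda\|\phi\|_\mu^2\quad(\phi\in L^2),\qquad\qquad
\mathcal N(\phi)^2\le C\Lambda^2\|\nabla\phi\|^2\quad(\phi\in H^1).
\]
\end{proposition}

\begin{proof}
On the torus we lift all functions to $\mathbb R^2$ and put $\widetilde\Omega=\mathbb R^2$. On a bounded domain we put $\widetilde\Omega=\Omega$, and extend $\phi\in H^1(\Omega)$ so that $\|\nabla\phi\|_{L^2(\mathbb R^2)}\le C\|\nabla\phi\|$. This is done by applying a Sobolev extension to $\phi$ minus its mean, and it does not affect $\mI\phi$.

\medskip\noindent\emph{Step 1: A logarithmic Poincar\'e inequality.}
Let $D$ be a disk and $\phi_D$ the Lebesgue mean of $\phi$ on $D$. For $q\ge2$ one has $\big(|D|^{-1}\int_D|\phi-\phi_D|^q\big)^{2/q}\le Cq\int_D|\nabla\phi|^2$ \cite[Lemmas 7.12 and 7.16]{GT}. Suppose that $V_{\max}|D|\le C\rho^3$, and let $\mu'\le\mu$ be a measure on $D$ of mass at most $1$. H\"older's inequality with $q=2\Lambda$ gives
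\begin{equation}\label{Eq:LogPoinc}
\int_D|\phi-\phi_D|^2\du\mu'\le(V_{\max}|D|)^{2/q}\,Cq\int_D|\nabla\phi|^2\du\vx\le C\Lambda\int_D|\nabla\phi|^2\du\vx .
\end{equation}
This settles the case $\mu(\mathbb R^2)\le1$. Indeed, there $V_{\max}|\Omega|\le\rho^3$ and $\mathcal N(\phi)\le\|\phi-c\|_\mu$ for every constant $c$. We take $c=0$, or $c=\phi_D$ for a disk $D\supset\Omega$ of radius $\diam\Omega$. From now on $\mu(\mathbb R^2)>1$.

\medskip\noindent\emph{Step 2: The critical radius.}
By its definition, $a$ is $1$-Lipschitz and $\mu(D(\vx,a(\vx)))=1$. On a bounded domain we also have $a\le\diam\Omega$ in $\Omega$, and $|\Omega\cap D(\vx,t)|\ge t^2/C$ for $\vx\in\Omega$ and $t\le\diam\Omega$. In both cases
\[
1/(\pi V_{\max})\le a^2\le C/V_{\min}=C\rho^3/V_{\max}\qquad\text{on }\widetilde\Omega .
\]
So the values of $a$ meet at most $C\Lambda$ dyadic intervals, which proves the first claim. If $\theta_j(\vx)\ne0$ and $|\vy-\vx|<2^j$, then $D(\vy,3\cdot2^j)\supset D(\vx,a(\vx))$. The quotient in \eqref{Def:I}, evaluated at $\vy$, is then the $\mu$-average of $\phi$ over a disk of mass at least $1$. Since $\sum_j\theta_j=1$, it follows that $\mI1=1$.

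\medskip\noindent\emph{Step 3: A local estimate.}
Fix $\vx_0\in\Omega$, and let $a_0=a(\vx_0)$, $D_0=\widetilde\Omega\cap D(\vx_0,a_0/2)$ and $D_1=D(\vx_0,13a_0)$. For a constant $c$, set
\[
M(c)^2\equiv\sup\Big\{\frac1{\mu(U)}\int_U|\phi-c|^2\du\mu\ :\ U\subset D_1\text{ a disk with }\mu(U)\ge1\Big\}.
\]
Only levels with $a_0/4<2^j<3a_0$ contribute on $D_0$, and the disks from Step~2 lie in $D_1$. For these levels $|\nabla\theta_j|+\|\nabla\omega_j\|_{L^1}\le C/a_0$. Hence $|\mI\phi-c|+a_0|\nabla\mI\phi|\le CM(c)$ on $D_0$. Since $D_0$ lies in the disk $D(\vx_0,a_0)$, which has mass $1$, we obtain
\begin{equation}\label{Eq:Local}
\int_{D_0}|\nabla\mI\phi|^2\du\vx+\int_{D_0}|\phi-\mI\phi|^2\du\mu\le C\,M(c)^2 .
\end{equation}
We use two choices of $c$. Clearly $M(0)^2\le\int_{D_1}\phi^2\du\mu$. By \eqref{Eq:LogPoinc} with $\mu'=\mu|_U/\mu(U)$, we also have $M(\phi_{D_1})^2\le C\Lambda\int_{D_1}|\nabla\phi|^2\du\vx$.

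\medskip\noindent\emph{Step 4: Summation.}
Multiply \eqref{Eq:Local} by $a(\vx_0)^{-2}$, integrate over $\vx_0\in\Omega$, and exchange the order of integration. On the torus, periodicity lets the inner variable $\vx$ range over one period and $\vx_0$ over $\mathbb R^2$. A point $\vx\in\Omega$ lies in $D_0$ for every $\vx_0\in\widetilde\Omega\cap D(\vx,a(\vx)/3)$, and $a(\vx_0)\le\frac43a(\vx)$ for such $\vx_0$. The left side is therefore at least $\mathcal N(\phi)^2/C$. On the right side, each point $\vx$ receives the weight
\[
\int_{\{\vx_0\in\widetilde\Omega\,:\ |\vx-\vx_0|<13a(\vx_0)\}}a(\vx_0)^{-2}\du\vx_0\le C\Lambda ,
\]
since each dyadic range of $a(\vx_0)$ contributes at most $C$. The two choices of $c$ give the two estimates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Rough}]
Let $\widetilde B[\vu]=\int|\vu|^2+V^{-1}(\nabla\cdot\vu)^2$, and let $\widetilde{\mathcal G}:X\to X'$ be the associated operator. Since $\eta(1+2|\nabla h|^2)\le2\sigma^\star$, Lemma~\ref{Lem:Pointwise} with $\epsilon=\frac34$ gives
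\begin{equation}\label{Eq:Btilde}
\tfrac14\eta_{\min}\,\widetilde B[\vu]\le B[\vu]\le\tfrac72\sigma^\star\,\widetilde B[\vu].
\end{equation}
For $\bm g\in L^2(\Omega)^2$ and $p\in L^2(\Omega)$, let $\bm g+\nabla p$ denote the functional $\vu\mapsto(\bm g,\vu)-(p,\nabla\cdot\vu)$. Cauchy-Schwarz shows that
\[
\langle\vf,\widetilde{\mathcal G}^{-1}\vf\rangle=\min\big\{\|\bm g\|^2+\|p\|_\mu^2\ :\ \vf=\bm g+\nabla p\big\},
\]
with the minimum attained at $\bm g=\widetilde{\mathcal G}^{-1}\vf$ and $p=-V^{-1}\nabla\cdot\bm g$. The pair $(\vf_0+\nabla\mI\phi,\ \phi-\mI\phi)$ is admissible, and $\vf_0$ is orthogonal to gradients. Hence $\langle\vf,\widetilde{\mathcal G}^{-1}\vf\rangle\le\langle\vf,\mQ\vf\rangle$.

Conversely, let $(\bm g,p)$ be the minimizer. Then $\bm g=\vf_0+\nabla\psi$ with $\psi\in H^1$, and $\phi=\psi+p$ up to a constant. By Proposition~\ref{Prop:I},
\[
\langle\vf,\mQ\vf\rangle\le\|\vf_0\|^2+2\mathcal N(\psi)^2+2\mathcal N(p)^2\le C\Lambda^2\big(\|\bm g\|^2+\|p\|_\mu^2\big)=C\Lambda^2\langle\vf,\widetilde{\mathcal G}^{-1}\vf\rangle .
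\]
Thus $\kappa(\mQ\widetilde{\mathcal G})\le C\Lambda^2$, and \eqref{Eq:Btilde} contributes a further factor $14\,\sigma^\star/\eta_{\min}$.
\end{proof}

\section{Proof of Theorem~\ref{Thm:Lower}}\label{App:Lower}
Both parts use localized oscillatory test fields to read off the coefficients. For scalar diffusion operators, the link between coefficient values and the preconditioned spectrum is well known; see \cite{GMNS}. We may assume that the conditioning number $\kappa$ is finite, and scale $\widetilde\mP$ so that the spectrum of $\widetilde\mP\mG$ lies in $[\kappa^{-1},1]$.

\begin{proof}[Proof of (a)]
The form $A[\vu]=\langle\widetilde\mP^{-1}\vu,\vu\rangle$ is translation invariant, and $\kappa^{-1}A\le B\le A$. Therefore $B[\vu(\cdot-\vy)]\le\kappa B[\vu]$ for every $\vy$. Take $\vu=n^{-1}\varphi\sin(2\pi nx_1/L_1)\,\ve_1$ with $\varphi$ smooth, and let $n\to\infty$. Only the term containing $(\nabla\cdot\vu)^2$ survives, and the Riemann-Lebesgue lemma gives
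\[
\int\eta^3(\vx+\vy)\,\varphi^2(\vx)\du\vx\le\kappa\int\eta^3(\vx)\,\varphi^2(\vx)\du\vx .
\]
Concentrating $\varphi^2$ at a point shows that $\eta^3(\vx')\le\kappa\,\eta^3(\vx)$ for any two Lebesgue points $\vx,\vx'$. Hence $\kappa\ge\rho^3$.
\end{proof}

\begin{proof}[Proof of (b)]
Let $\bm W=(\tilde w_m)_m$. The upper spectral bound says that the map $(\vv_m)_m\mapsto\sum_m\tilde w_m\vv_m$ into $X$ has norm at most $1$. The lower bound says that $\langle\vf,\mG^{-1}\vf\rangle\le\kappa\langle\vf,\widetilde\mP\vf\rangle$. Consequently, for every nonzero $\vv\in Z$ and every constant unit vector $\bm c$,
\begin{equation}\label{Eq:Test}
B[(\bm c\cdot\bm W)\vv]\le\|\vv\|^2,\qquad\qquad
\frac{\|\vv\|^4}{B[\vv]}\le(\vv,\mG^{-1}\vv)\le\kappa\int|\bm W|^2|\vv|^2\du\vx .
\end{equation}
For a nonzero wave vector $\bm\xi$ of the torus, take
\[
\vv=\frac{1}{n|\bm\xi|}\nabla^\perp\big(\varphi\sin(n\bm\xi\cdot\vx)\big)=\varphi\cos(n\bm\xi\cdot\vx)\,\ve+O(1/n),\qquad\ve=\bm\xi^\perp/|\bm\xi| .
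\]
In the first inequality of \eqref{Eq:Test}, use the bounds $b\ge y_1^2+\frac14y_3^2$ and $b\ge\frac14y_2^2$ from Lemma~\ref{Lem:Pointwise}. Let $n\to\infty$, and then concentrate $\varphi^2$ at a Lebesgue point of $\nabla h$ and $\nabla\bm W$. This gives, almost everywhere,
\[
\eta|\bm W|^2\big(1+\tfrac14(\nabla h\cdot\ve)^2\big)\le1,\qquad
\eta^3|(\ve\cdot\nabla)\bm W|^2\le12,\qquad
\kappa\,\eta|\bm W|^2\big(1+(\nabla h\cdot\ve)^2\big)\ge1 .
\]
By density these hold for all unit vectors $\ve$. Take $\ve$ parallel to $\nabla h$ in the first inequality and perpendicular to it in the third. We obtain
\[
\kappa^{-1}\le\eta|\bm W|^2\le\big(1+\tfrac14|\nabla h|^2\big)^{-1}\le1,
\]
which proves the first claim. Since $\eta$ is continuous and $\bm W$ is Lipschitz, the derivative bound can be integrated along any segment. On the given one it yields $(\kappa\eta_0)^{-1/2}-\eta_1^{-1/2}\le2\sqrt{12}\,s^{-1}\eta_0^{-1/2}$. Hence $\kappa^{-1/2}\le(1+\sqrt{48})/s\le8/s$.
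\end{proof}

\section{Proof of Theorem~\ref{Thm:Discrete}}\label{App:Discrete}
Let $I_\Delta$ be the interpolant onto $X_\Delta$ that matches the mean normal component on each edge. The divergence of $I_\Delta\vv$ is the cellwise mean of $\nabla\cdot\vv$. For a cell $T$, let $T^*$ be the $3\times3$ block of cells centered at $T$, and let $\ell_T$ and $r_T$ be the values of $\ell$ and $r$ at its center. By assumption, $\ell$ and $r$ are comparable to these values on $T^*$. By \eqref{Eq:GradPhi},
\begin{equation}\label{Eq:wBounds}
|w_m|+r_T|\nabla w_m|\le C(\sigma\ell_T)^{-1/2}\qquad\text{on }T^* .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{Thm:Discrete}]
Let $H=X_\Delta\times(Z\cap X_\Delta)^9$, with squared norm $\|\vy\|_{\mathbf D}^2+\sum_m\|\vv_m\|^2$. Here $\|\vy\|_{\mathbf D}^2=\sum_ey_e^2E[\bm\varphi_e]$ for $\vy=\sum_ey_e\bm\varphi_e$. Define
\[
\mS(\vy,\vv_1,\dots,\vv_9)=\vy+\sum_mI_\Delta(w_m\vv_m).
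\]
Normal components of fields in $X_\Delta$ are constant on edges, so $\mathbf P$ is the matrix of $\mS\mS'$. In view of \eqref{Eq:BE}, it suffices to verify the assumptions of Lemma~\ref{Lem:Fict} for the form $E$ on $X_\Delta$, with absolute constants.

\medskip\noindent\emph{Step 1: The upper bound.}
Four basis functions meet each cell, so $E[\vy]\le4\|\vy\|_{\mathbf D}^2$. Let $\vv\in Z\cap X_\Delta$. By scaling, $\|I_\Delta(w\vv)\|_{L^2(T)}\le C\max_T|w|\,\|\vv\|_{L^2(T)}$ for continuous $w$. Also, $\nabla\cdot I_\Delta(w_m\vv)$ is the cellwise mean of $\nabla w_m\cdot\vv$. Hence \eqref{Eq:wBounds} gives $E[I_\Delta(w_m\vv)]\le C\|\vv\|^2$.

\medskip\noindent\emph{Step 2: A local projection.}
We use an explicit variant of the smoothed projections in \cite{CW}. Let $\gamma(t)=2-3|t|$ on $[-1,1]$ and $\gamma=0$ elsewhere. Then $\int\gamma=1$ and $\int_0^1t\gamma(t)\du t=0$. On a unit grid, convolution with $\gamma$ therefore preserves the nodal values of continuous piecewise linear functions. By differentiation, it also preserves the cell means of piecewise constant functions. Set
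\[
\Gamma(\vx)=\Delta x^{-2}\,\gamma(x_1/\Delta x)\,\gamma(x_2/\Delta x),\qquad\qquad J\vv=I_\Delta(\Gamma*\vv).
\]
The component $u_i$ of a field in $X_\Delta$ is continuous and piecewise linear in $x_i$, and piecewise constant in the other variable. Thus $J$ is the identity on $X_\Delta$. For $\vv\in L^2$ the field $\Gamma*\vv$ is continuous, and $\|J\vv\|_{L^2(T)}\le C\|\vv\|_{L^2(T^*)}$. Finally, $J$ maps $Z$ into $Z\cap X_\Delta$, because convolution commutes with the divergence.

\medskip\noindent\emph{Step 3: The lower bound.}
Given $\vu\in X_\Delta$, take $\vv_m$ from \eqref{Eq:Stable} and set $\vy=\vu-\sum_mI_\Delta(w_mJ\vv_m)$. Then $\vu=\mS(\vy,J\vv_1,\dots,J\vv_9)$ and $\sum_m\|J\vv_m\|^2\le CE[\vu]$. Since $\vu=J\vu$, for any constants $\bar w_m$ we have
\[
\vy=\sum_m\Big[J\big((w_m-\bar w_m)\vv_m\big)-I_\Delta\big((w_m-\bar w_m)J\vv_m\big)\Big].
\]
On a cell $T$, let $\bar w_m$ be the value of $w_m$ at the center. By \eqref{Eq:wBounds},
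\[
\sigma\ell_T\|\vy\|_{L^2(T)}^2\le C\min\{1,\ \Delta x^2/r_T^2\}\sum_m\|\vv_m\|_{L^2(T^*)}^2 .
\]
On the other hand, scaling gives $\|\vy\|_{\mathbf D}^2\le C\sum_T\sigma\ell_T\,(1+r_T^2/\Delta x^2)\,\|\vy\|_{L^2(T)}^2$. Since $\min\{1,t\}(1+1/t)\le2$ for $t>0$, we conclude that $\|\vy\|_{\mathbf D}^2\le C\sum_m\|\vv_m\|^2\le CE[\vu]$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{CW} {\sc S.~H. Christiansen and R.~Winther}, {\em Smoothed projections in finite element exterior calculus}, Math. Comp., 77 (2008), pp.~813--829.

\bibitem{CG} {\sc P.~Concus and G.~H. Golub}, {\em Use of fast direct methods for the efficient numerical solution of nonseparable elliptic equations}, SIAM J. Numer. Anal., 10 (1973), pp.~1103--1120.

\bibitem{DK} {\sc V.~Duch\^ene and C.~Klein}, {\em Numerical study of the Serre-Green-Naghdi equations and a fully dispersive counterpart}, Discrete Contin. Dyn. Syst. Ser. B, 27 (2022), pp.~5905--5933.

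\bibitem{Fef} {\sc C.~Fefferman}, {\em The uncertainty principle}, Bull. Amer. Math. Soc., 9 (1983), pp.~129--206.

\bibitem{FSC} {\sc L.~Feng, D.~Shirokoff, and W.~Choi}, {\em Preconditioning and linearly implicit time integration for the Serre-Green-Naghdi equations}, 2025. arXiv:2506.16045.

\bibitem{Galdi} {\sc G.~P. Galdi}, {\em An Introduction to the Mathematical Theory of the Navier-Stokes Equations: Steady-State Problems}, Springer, second~ed., 2011.

\bibitem{GMNS} {\sc T.~Gergelits, K.-A. Mardal, B.~F. Nielsen, and Z.~Strako\v{s}}, {\em Laplacian preconditioning of elliptic PDEs: Localization of the eigenvalues of the discretized operator}, 2018. arXiv:1809.03790.

\bibitem{GT} {\sc D.~Gilbarg and N.~S. Trudinger}, {\em Elliptic Partial Differential Equations of Second Order}, Springer, second~ed., 1983.

\bibitem{GN} {\sc A.~E. Green and P.~M. Naghdi}, {\em A derivation of equations for wave propagation in water of variable depth}, J. Fluid Mech., 78 (1976), pp.~237--246.

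\bibitem{HX} {\sc R.~Hiptmair and J.~Xu}, {\em Nodal auxiliary space preconditioning in $H(\mathrm{curl})$ and $H(\mathrm{div})$ spaces}, SIAM J. Numer. Anal., 45 (2007), pp.~2483--2509.

\bibitem{KXZ} {\sc T.~V. Kolev, J.~Xu, and Y.~Zhu}, {\em Multilevel preconditioners for reaction-diffusion problems with discontinuous coefficients}, 2014. arXiv:1411.7092.

\bibitem{Kraus} {\sc J.~Kraus, R.~Lazarov, M.~Lymbery, S.~Margenov, and L.~Zikatanov}, {\em Preconditioning of weighted $H(\mathrm{div})$-norm and applications to numerical simulation of highly heterogeneous media}, 2014. arXiv:1406.4455.

\bibitem{Lad} {\sc M.~Ladeck\'y, I.~Pultarov\'a, F.~Bignonnet, I.~J\"odicke, J.~Zeman, and L.~Pastewka}, {\em Jacobi-accelerated FFT-based solver for smooth high-contrast data}, 2025. arXiv:2508.02613.

\bibitem{LM} {\sc D.~Lannes and F.~Marche}, {\em A new class of fully nonlinear and weakly dispersive Green-Naghdi models for efficient 2D simulations}, J. Comput. Phys., 282 (2015), pp.~238--268.

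\bibitem{LMet} {\sc D.~Lannes and G.~M\'etivier}, {\em The shoreline problem for the one-dimensional shallow water and Green-Naghdi equations}, 2017. arXiv:1710.03651.

\bibitem{Nash} {\sc J.~Nash}, {\em $C^1$ isometric imbeddings}, Ann. of Math., 60 (1954), pp.~383--396.

\bibitem{Nep} {\sc S.~V. Nepomnyaschikh}, {\em Mesh theorems on traces, normalizations of function traces and their inversion}, Soviet J. Numer. Anal. Math. Modelling, 6 (1991), pp.~223--242.

\bibitem{Popinet} {\sc S.~Popinet}, {\em A quadtree-adaptive multigrid solver for the Serre-Green-Naghdi equations}, J. Comput. Phys., 302 (2015), pp.~336--358.

\bibitem{Serre} {\sc F.~Serre}, {\em Contribution \`a l'\'etude des \'ecoulements permanents et variables dans les canaux}, La Houille Blanche, 39 (1953), pp.~830--872.

\bibitem{Shen} {\sc Z.~Shen}, {\em $L^p$ estimates for Schr\"odinger operators with certain potentials}, Ann. Inst. Fourier, 45 (1995), pp.~513--546.
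\end{thebibliography}

\end{document}
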